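# How Far Minimal Representation Is from the Minimax Code for Finite-State and Markov Models

Claude

*Autonomous unpublished manuscript*

**Abstract:**

The minimal representation method describes data by naming one model and then coding the data with it. This paper determines how much such a description can lose against the minimax (normalized maximum likelihood) code when the models have memory. The observations are discrete, the sample size $n$ is known, and the code may name models outside the given class. For every class of models on a common state structure with finite minimax regret, one code loses at most a constant number of bits per transition probability used by the data, plus at most $\log n$ bits. No regularity of the class is needed. In the other direction, there are two-state classes on at most $n^3$ symbols whose minimax regret is at most one bit, although every two-part code or Bayes mixture built from hidden Markov models with $o(n)$ states has regret at least $(1-o(1))\,n\log e$. The constant $\log e$ is exact. If Markov models of order $k$ may be named, the worst loss over first-order classes on finite alphabets has exact order $n/k$, for large $n$ and $1\le k\le n/\log n$.

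**Table of Contents**

1 Introduction
2 Minimal Representation and the Minimax Code
3 Properties of the Worst-Case Excess
4 Practical Implementation
5 Applications

## 1 Introduction

A method of inference based on data compression should produce both a short description of the observations and a model which explains them. The shortest descriptions need not mention any single model. This paper measures the cost of insisting on one.

The problem can be stated as follows. Segen and Sanderson [10], like Wallace and Boulton [17] and Rissanen [8], select for the observations $x=x_1,\dots,x_n$ the model $p$ minimizing

$$r(p,x)=s(p)-\log P_p(x),$$

where $s(p)$ is the length of a prefix code word for $p$. They offered this criterion as a feasible substitute for the infinite sum of Solomonoff [12], and studied it for Markov models which need not contain the true source. When nothing is assumed about the source, a code is judged against a class $Q$ by its *regret*. This is the largest amount, over all $x$, by which its length exceeds $-\log\sup_{q\in Q}P_q(x)$. Shtarkov [11] showed that, apart from rounding to whole bits, the least possible regret is

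$$S_n(Q)=\log\sum_x\sup_{q\in Q}P_q(x).$$

We call the regret of a code minus $S_n(Q)$ its *excess*. The question is how small the excess of $\min_p r(p,x)$ can be made.

The conventional answer is asymptotic. For a smooth family of fixed dimension, quantizing the parameters costs a constant number of bits per parameter [18], [9], [4, Chapter 10]. The argument needs nondegenerate Fisher information, estimates away from the boundary, and a large sample. Counting finite-state types, as in [19], needs none of these, but loses of order $\log n$ bits per parameter.

More recent work compares the minimax code with Bayes mixtures. Asymptotically minimax mixtures were found for the full memoryless family by Xie and Barron [21], and for the full Markov family by Takeuchi, Kawabata and Barron [15]. Takeuchi and Barron [14] treat general smooth families, and enlarge the family when it is not exponential. Barron, Roos and Watanabe [2] write the minimax code as a mixture with possibly negative weights. Makalic and Schmidt [5] relate it to worst-case two-part codebooks. For arbitrary classes of Gaussian means, Mourtada [6] determines the minimax regret up to constant factors. These results do not cover an arbitrary class of Markov chains at a given sample size.

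Three results are proved here for such classes. In each, $S_n(Q)$ is assumed finite.

1. *Cost per parameter.* For any class on a common state structure, a two-part code on that structure is longer than the minimax code by at most $230(b+1)+\log n$ bits. Here $b$ is the number of distinct transitions which the data take at states where they branch (Theorem 1).
2. *Cost per observation.* Suppose that the class and the named models have at most $N$ states, with $2\le N=o(n)$. Then the worst excess, over all finite alphabets, is $(1+o(1))\,n\log e$. It is attained by two-state classes with $S_n(Q)\le1$ (Theorems 2 and 3).
3. *Cost of limited memory.* Suppose that the class is first-order Markov and the named models have order $k\le n/\log n$. Then the worst excess, over all finite alphabets, has order $n/k$. It is attained by chains with positive transition probabilities and $S_n(Q)\le6$ (Theorems 4 and 5).

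Thus the classical constant per parameter holds without regularity conditions, but it cannot be replaced by any function of $S_n(Q)$. The lower bounds apply to every Bayes mixture of the permitted models, including Solomonoff's sum restricted to them. They concern individual sequences, and they use alphabets or orders which grow with $n$.

Section 2 constructs the code and proves the first result. Section 3 proves the other two. Section 4 discusses computation, and Section 5 gives applications.

## 2 Minimal Representation and the Minimax Code

The alphabet is finite or countable. We write $\log$ for the logarithm to base 2 and $\ln$ for the natural logarithm.

**Definition**

A *structure* consists of a countable set of states, an initial state, and a rule giving the next state as a function of the present state and the observed symbol. A *transition* is a pair $f=(a,y)$ of a state and a symbol. A *model* $q$ assigns a probability distribution to the transitions leaving each state.

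Let $\xi_f=\xi_f(x)$ be the number of times $x$ uses the transition $f$, and let $\xi_a$ be the number of times it leaves the state $a$. Then

$$P_q(x)=\prod_f q(f)^{\xi_f}.$$

Memoryless models have one state. For Markov models of order $k$ the state is the last $k$ symbols, and the past $x_0,x_{-1},\dots$ is fixed and known.

A *two-part code* is a countable list of models with integer lengths satisfying $\sum_p2^{-s(p)}\le1$. Its length on $x$ is $r^*(x)=\min_p r(p,x)$. A *mixture* $\bar P$ is an integral of models against a measure of total mass at most one, and its length is $-\log\bar P(x)$. Since

$$2^{-r^*(x)}\le\sum_p2^{-s(p)}P_p(x),$$

upper bounds for two-part codes hold for mixtures, and lower bounds for mixtures hold for two-part codes.

**Definition**

A probability distribution $M$ on sequences of length $n$ is *convex* if

$$M(x)^2\le M(x')M(x'')\quad\text{whenever}\quad 2\xi(x)=\xi(x')+\xi(x'').$$

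Taking $x'=x''$ shows that such an $M$ depends only on the counts. For a single model the condition holds with equality. Hence the minimax distribution

$$M(x)=2^{-S_n(Q)}\sup_{q\in Q}P_q(x)$$

is convex. So is every probability mixture of models on the structure, by the Cauchy–Schwarz inequality.

We now associate a two-part code with $M$. For each state $a$ which $x$ leaves, let $h_a$ be the power of two with $\xi_a\le h_a<2\xi_a$. For the transitions leaving $a$ put

$$u_f=\left\lceil\sqrt{h_a\xi_f/\xi_a}\,\right\rceil,\qquad p(f)=u_f^2\Big/\sum_{f'\text{ leaving }a}u_{f'}^2 .$$

At all other states let $p$ emit one fixed symbol. Call this model $\rho(x)$, the *rounded model* of $x$. The code consists of the models of positive weight, where

$$w(p)=M\{x:\rho(x)=p\},\qquad s(p)=\lceil-\log w(p)\rceil. \tag{1}$$

Weighting an estimate by the probability of its cell is the device of strict minimum message length [18]. We shall show that every $x$ has enough neighbors to give a large weight to some model which fits $x$. The difficulty is that transition counts cannot be varied independently, since they must describe a walk.

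Fix $x$, and let $z$ be its final state. A state is *branching* if $x$ leaves it by at least two different transitions. Let $b(x)$ be the number of distinct transitions which $x$ uses at branching states. Let $c(x)=\xi_z+1$ be the number of visits to $z$.

Let $V$ consist of $z$ and the branching states. Let $E$ be the set of transitions used by $x$ which leave a state of $V$, and put $d=|E|$. Then $|V|-1\le d\le b(x)+1$.

Outside $V$ the sequence $x$ has only one way to continue. So each $f\in E$, followed by these forced steps, reaches a definite state of $V$ after a definite number $\ell_f$ of symbols. Regard $f$ as an edge ending at that state. This makes $(V,E)$ a connected directed graph, possibly with loops and parallel edges. After an initial run of forced steps, $x$ is a walk in this graph from some state $a_0$ to $z$.

From here on, vectors are indexed by $E$. A *circulation* is a vector whose net flow at every state is zero. Let $\eta$ be a positive integer vector such that $\eta-\xi$ is a circulation. Each walk from $a_0$ to $z$ with edge counts $\eta$, preceded by the initial run, spells out a sequence of length

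$$n+\sum_f\ell_f(\eta_f-\xi_f).$$

This sequence uses the same transitions as $x$, and its full vector of counts is an affine function of $\eta$. Different walks give different sequences. Let $W(\eta)$ be the number of these walks.

Write $d_a$ for the number of edges leaving $a$, and $v_a$ for the sum of a vector $v$ over those edges. Products over $a$ run over the states with $d_a\ge1$, which excludes at most $z$. Put

$$\tau_f=\xi_f/\xi_a,\qquad \tau^\eta=\prod_f\tau_f^{\eta_f},\qquad G=\prod_a\sqrt{\xi_a}\,\prod_f\sqrt{\xi_f}.$$

Finally, let $T$ be the largest product of the counts $\xi_f$ over the edges of a spanning tree, with directions ignored.

**Lemma 1**

There is a positive integer $t(\eta)$ such that

$$W(\eta)=t(\eta)\,\prod_{a\ne z}\frac1{\eta_a}\;\frac{\prod_a\eta_a!}{\prod_f\eta_f!}. \tag{2}$$

If $\eta_f\ge\xi_f/2$ for all $f$, then $t(\eta)\ge4^{-d}\,T$.

**Proof**

Formula (2) is Whittle's [20]. Replace each edge $f$ by $\eta_f$ distinguishable copies, and add one edge from $z$ to $a_0$. The resulting graph is connected, and each state has equal in-degree and out-degree. By the BEST theorem [1], the number of Euler circuits beginning with the added edge is

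$$t(\eta)\prod_{a\in V}(\text{out-degree of }a-1)!,$$

where $t(\eta)$ counts the spanning trees directed toward $z$. Division by $\prod_f\eta_f!$ gives (2).

By the matrix-tree theorem [16], $t(\eta)=\det L$, where $L$ is the directed Laplacian with the row and column of $z$ removed. Since the degrees balance, $H=(L+L^{\mathsf T})/2$ is one half of the corresponding undirected Laplacian. In particular, $H$ is positive definite.

Write $L=H^{1/2}(I+K)H^{1/2}$ with $K$ skew-symmetric. Then $\det(I+K)\ge1$, so $\det L\ge\det H$. This is the inequality of Ostrowski and Taussky [7]. The undirected matrix-tree theorem, applied to the tree defining $T$, now gives

$$\det H\ge2^{-(|V|-1)}\prod_{f\in\text{tree}}\eta_f\ge4^{-d}\,T,$$

which proves the lemma.

**Definition**

The set $B$ consists of the integer vectors $v$ such that:

1. $v$ is a circulation and $\sum_f\ell_fv_f=0$.
2. $|v_f|\le\xi_f/2$ for every $f$.
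3. For every state $a$, $\ \sum_{f\text{ leaving }a}(v_f-\tau_fv_a)^2/\xi_f\le d_a$.

Notice that $B=-B$. For $v\in B$, let $X_v$ be the set of sequences spelled out by walks with counts $\xi+v$. They all have length $n$. These are the neighbors of $x$.

**Lemma 2**

$$|B|\ge2^{-5d}\,\frac{G}{nT}.$$

**Proof**

We first construct many vectors without regard to condition 1. At each state $a$ take an outgoing edge $f_*$ with the largest count $\xi_*$. Choose an integer $j$ with $0\le j\le\xi_*/4$, and put $\lambda=j/\xi_*$ and $v_{f_*}=j$. For each other edge leaving $a$, put

$$v_f=\lfloor\lambda\xi_f\rfloor+i_f,$$

where $i_f$ is any integer with $0\le i_f\le\sqrt{\xi_f}/4$. Different choices give different vectors. Since $\xi_*\ge\xi_a/d_a$, the number of choices at $a$ is at least

$$4^{-d_a}\sqrt{\xi_*}\prod_{f\text{ leaving }a}\sqrt{\xi_f}\ \ge\ 8^{-d_a}\sqrt{\xi_a}\prod_{f\text{ leaving }a}\sqrt{\xi_f}.$$

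Thus we obtain a set $\Omega$ of at least $8^{-d}G$ vectors. Because $\min(1,\xi_f/4)\le\sqrt{\xi_f}/2$, each of them satisfies

$$0\le v_f\le\xi_f/2,\qquad -\sqrt{\xi_f}/2\le v_f-\lambda\xi_f\le\sqrt{\xi_f}/4 .$$

A difference $v$ of two members of $\Omega$ therefore satisfies condition 2. At each state it also satisfies $\sum_f(v_f-\lambda'\xi_f)^2/\xi_f\le d_a$ for some real $\lambda'$. This sum is smallest at $\lambda'=v_a/\xi_a$, so condition 3 holds as well.

Next we count the possible vectors of net flows, by the forest argument underlying Stanley's formula for zonotopes [13]. Take an integer vector with $0\le v\le\xi$, and call an edge *free* if $0<v_f<\xi_f$. If the free edges contain an undirected cycle, push flow around it until one of them ceases to be free. The net flows do not change. By repeating this, we may assume that the free edges form a forest.

There are at most $3^d$ ways to declare each edge empty, full or free. Each way admits at most $T$ vectors, because a forest extends to a spanning tree and all counts are at least one. So there are at most $3^dT$ vectors of net flows.

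On $\Omega$ the integer $\sum_f\ell_fv_f$ lies in $[0,n/2]$ and takes at most $n$ values. Hence at least $24^{-d}G/(nT)$ members of $\Omega$ agree both in this integer and in their net flows. Subtracting one of them from each gives distinct members of $B$, which proves the lemma.

The next lemma contains the reciprocal of the factor $G/T$. This cancellation is what removes the logarithm per parameter.

**Lemma 3**

For $v\in B$ and $\eta=\xi+v$,

$$W(\eta)\,\tau^\eta\ge2^{-8d}\,\frac{c(x)\,T}{2G}.$$

**Proof**

Fix a state $a$, and let $f$ run over the edges leaving it. By $\ln y\le y-1$ and conditions 2 and 3,

$$\sum_f\eta_f\ln\frac{\eta_f}{\tau_f\eta_a}\le\sum_f\frac{(\eta_f-\tau_f\eta_a)^2}{\tau_f\eta_a}=\frac{\xi_a}{\eta_a}\sum_f\frac{(v_f-\tau_fv_a)^2}{\xi_f}\le2d_a .$$

Stirling's bounds $\sqrt{2\pi m}\,(m/e)^m\le m!\le e\sqrt m\,(m/e)^m$ then give

$$\frac{\eta_a!}{\prod_f\eta_f!}\prod_f\tau_f^{\eta_f}\ \ge\ (4e^2)^{-d_a}\frac{\sqrt{\xi_a}}{\prod_f\sqrt{\xi_f}} .$$

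Also,

$$\prod_{a\ne z}\frac1{\eta_a}\ge\Big(\frac23\Big)^d\,\frac{\max(\xi_z,1)}{\prod_a\xi_a}.$$

Insert these bounds and $t(\eta)\ge4^{-d}T$ into (2). The lemma follows from $24e^2<2^8$ and $\max(\xi_z,1)\ge c(x)/2$.

**Lemma 4**

The neighbors of $x$ have at most $2^{6d}$ different rounded models. Each such model $p$ satisfies

$$P_p(x)\ge2^{-208d}\,\tau^\xi.$$

**Proof**

A neighbor uses the same transitions as $x$. So its rounded model gives probability one to every forced step, and is determined by the integers $u_f$, $f\in E$.

Let the neighbor have counts $\eta=\xi+v$. Fix a state $a$, let $f$ run over the edges leaving it, and put $\theta_f=\eta_f/\eta_a$. The power of two $h$ used for rounding lies in $[\eta_a,2\eta_a)$. Hence it lies in $[\xi_a/2,3\xi_a)$ and has at most three possible values. Since $\theta_f-\tau_f=(v_f-\tau_fv_a)/\eta_a$,

$$h\sum_f\big(\sqrt{\theta_f}-\sqrt{\tau_f}\big)^2\le h\sum_f\frac{(\theta_f-\tau_f)^2}{\tau_f}\le\frac{h\,\xi_a\,d_a}{\eta_a^2}\le4d_a .$$

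Rounding changes each $\sqrt{h\theta_f}$ by less than one, so

$$\sum_f\big(u_f-\sqrt{h\tau_f}\big)^2\le9d_a. \tag{3}$$

For a given $h$, the number of integer solutions of (3) is at most

$$e^{d_a/2}\prod_f\sum_{u\in\mathbb Z}e^{-(u-\sqrt{h\tau_f})^2/18}\le\big[e^{1/2}(1+\sqrt{18\pi})\big]^{d_a}\le15^{d_a}.$$

There are therefore at most $45^d\le2^{6d}$ rounded models.

For the second claim put $g_f=u_f^2/h$. Then $g_f\ge\theta_f\ge\tau_f/3$ and $p(f)=g_f/\sum_{f'}g_{f'}$. Using $\ln y\le y-1$ twice, and then (3),

$$\sum_f\tau_f\ln\frac{\tau_f}{p(f)}\le\sum_f\frac{(\tau_f-g_f)^2}{g_f}\le(1+\sqrt3)^2\sum_f\big(\sqrt{\tau_f}-\sqrt{g_f}\big)^2\le\frac{72\,d_a}h\le\frac{144\,d_a}{\xi_a}.$$

Multiply by $\xi_a$ and sum over the states. Since $144\log e<208$, this proves the lemma.

**Theorem 1**

Let $M$ be convex. Then the code (1) satisfies, for every sequence $x$ of length $n$,

$$r^*(x)\le-\log M(x)+230\,\big(b(x)+1\big)+\log\frac n{c(x)} .$$

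In particular, every class $Q$ of models on one structure with $S_n(Q)<\infty$ has a two-part code on that structure such that

$$r^*(x)\le-\log\sup_{q\in Q}P_q(x)+S_n(Q)+230\,\big(b(x)+1\big)+\log\frac n{c(x)} .$$

**Proof**

Let $M_v$ be the common value of $M$ on $X_v$. Convexity gives $M_vM_{-v}\ge M(x)^2$, and clearly $\tau^{\xi+v}\tau^{\xi-v}=(\tau^\xi)^2$. Pair $v$ with $-v$ and use the inequality of arithmetic and geometric means. By Lemmas 3 and 2, the neighbors have total probability

$$\begin{aligned}
\sum_{v\in B}W(\xi+v)M_v&\ge\sum_{v\in B}\sqrt{W(\xi+v)W(\xi-v)M_vM_{-v}}\\
&\ge|B|\,2^{-8d}\,\frac{c(x)T}{2G}\,\frac{M(x)}{\tau^\xi}
\ \ge\ 2^{-13d}\,\frac{c(x)}{2n}\,\frac{M(x)}{\tau^\xi}.
\end{aligned}$$

By Lemma 4, one of their rounded models $p$ receives at least the fraction $2^{-6d}$ of this probability. The same lemma then gives

$$w(p)P_p(x)\ge2^{-227d}\,\frac{c(x)}{2n}\,M(x).$$

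Since $s(p)\le1-\log w(p)$ and $d\le b(x)+1$, this proves the theorem.

No attempt was made to optimize the constant 230. The next section shows that it cannot be smaller than $\log e$.

## 3 Properties of the Worst-Case Excess

The bound of Theorem 1 counts parameters of the structure, however small the class may be. One might hope that a class with small minimax regret always has a small excess. We first give a general upper bound, and then show that a class with one bit of regret can attain it.

**Theorem 2**

Let $Q$ be a class on a structure with at most $N$ states, with $S_n(Q)<\infty$. Some two-part code on that structure has regret at most

$$S_n(Q)+n\log e+\frac N2\log\Big(1+\frac nN\Big)+1 .$$

**Proof**

Use (1) with the minimax distribution $M$, but let $\rho(x)$ be the unrounded model $\tau$. Then $w(\tau)\ge W(\xi)M(x)$. In (2) use $t(\xi)\ge1$, $\ \xi_f!\le\xi_f^{\xi_f}$ and $\xi_a!\ge\sqrt{\xi_a}\,(\xi_a/e)^{\xi_a}$. This gives

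$$W(\xi)\,\tau^\xi\ge e^{-n}\prod_a\xi_a^{-1/2}\ge e^{-n}(1+n/N)^{-N/2},$$

which proves the theorem.

For the lower bound we permit a much larger family of models. A *hidden Markov model* draws the next symbol and the next state together, from a distribution which depends only on the present state. Its initial state may be random. Every model on a structure is of this kind, with the same number of states.

**Theorem 3**

For every $n\ge2$ there is a finite class $Q$, on a two-state structure and an alphabet of at most $n^3$ symbols, such that:

(i) $S_n(Q)\le1$.

(ii) For every $N$, every mixture of hidden Markov models with at most $N$ states has regret at least

$$(n-1)\log e-3N-\frac{3N}2\log\Big(1+\frac nN\Big)-\log(2n).$$

**Proof**

Put

$$D=n-1,\qquad L=D^2,\qquad Z=2L^DD!/D^D,\qquad \gamma=1/(nZ).$$

The symbols are $0$, $*$, and the pairs $(i,y)$ with *index* $1\le i\le D$ and *label* $1\le y\le L$. The structure starts in an idle state, and passes permanently to a live state when $*$ occurs.

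There is one model for each $\sigma\in\{1,\dots,L\}^D$. In the idle state it emits $*$ with probability $\gamma$, and $0$ otherwise. In the live state it emits $(i,\sigma_i)$ with $i$ uniformly distributed.

(i) Let $Z_m$ be the sum of the maximum likelihoods of all live sequences of length $m$. It is the expectation of $L^J$, where $J$ is the number of distinct values among $m$ uniform indices. So $Z_m$ is nondecreasing in $m$.

A partition of $D$ positions into $D-j$ blocks can be specified by $j$ pairs of positions, so there are at most $(L/2)^j$ such partitions. The blocks can be given distinct indices in $D!/j!$ ways. Therefore

$$Z_D\le D^{-D}\sum_{j\ge0}\Big(\frac L2\Big)^j\frac{D!}{j!}\,L^{D-j}=e^{1/2}\,\frac{L^DD!}{D^D}\le Z .$$

Summing over the time at which $*$ occurs gives $2^{S_n(Q)}\le1+n\gamma Z=2$.

(ii) Let $X$ be the set of sequences consisting of $*$ followed by $D$ pairs in which every index appears exactly once. It has $L^DD!$ members, each with maximum likelihood $\gamma D^{-D}$. Thus

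$$\sum_{x\in X}\max_{q\in Q}P_q(x)=\frac1{2n}. \tag{4}$$

We bound the probability of $X$ under a hidden Markov model with $N$ states. Condition on the first symbol and the state which follows it. As in [3], give each state an independent list of independent draws of (symbol, next state), and let successive departures from that state read successive entries.

If $X$ occurs, there are integers $m_a\ge0$ with sum $D$ such that the first $m_a$ entries of the lists together contain every index exactly once. For a fixed vector $m$, let $\pi_m$ be the probability of this last event.

Now read instead $K_a$ entries from list $a$, where the $K_a$ are independent Poisson variables with means $m_a$. The numbers of occurrences of the $D$ indices are then independent Poisson variables, and each equals one with probability at most $1/e$. Hence

$$\pi_m\prod_a\Pr(K_a=m_a)\le e^{-D}.$$

By Stirling's bound, $\Pr(K_a=m_a)\ge1/(e\sqrt{m_a+1})$. It follows that $\pi_m\le e^{-D}e^N(1+n/N)^{N/2}$.

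There are at most $\binom{n+N}N\le e^N(1+n/N)^N$ vectors $m$. So every such model, and therefore every mixture $\bar P$, satisfies

$$\bar P(X)\le e^{-D}e^{2N}(1+n/N)^{3N/2}.$$

By (4), some $x\in X$ has $\max_qP_q(x)/\bar P(x)\ge1/(2n\bar P(X))$. This proves (ii).

If $2\le N=o(n)$, then $N\log(1+n/N)=o(n)$. So Theorems 2 and 3 together show that the worst excess is $(1+o(1))\,n\log e$. Enlarging the structure does not change this until the number of states is comparable with the length of the data.

A different way to enlarge the models is to increase their Markov order. This does reduce the excess, because a sequence cannot branch often at every context length.

**Theorem 4**

Let $Q$ be a class of Markov models of order $m$ with $S_n(Q)<\infty$, and let $m\le k<m+n$. Some two-part code using models of order at most $k$ has regret at most

$$S_n(Q)+\frac{460\,n}{k-m+1}+2\log n+700 .$$

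**Proof**

For each $j$ from $m$ to $k$, regard $Q$ as a class of order $j$ and take the code of Theorem 1. Combine these codes by writing $j$ first, in $\lceil\log(k-m+1)\rceil\le\log n+1$ bits.

Fix $x$. Let $b_j$ be the value of $b(x)$ for order $j$. Let $D_j$ be the number of distinct words of length $j$ which end at the times $0,\dots,n$. At order $j$ the sequence uses at most $D_{j+1}$ distinct transitions and leaves at least $D_j-1$ distinct states. A state with $i\ge2$ transitions has $i\le2(i-1)$, so

$$b_j\le2(D_{j+1}-D_j+1).$$

Since $1\le D_j\le n+1$, summation shows that some $j$ has $b_j\le2n/(k-m+1)+2$. Theorem 1 for this $j$ completes the proof.

The next theorem shows that the rate $n/k$ cannot be improved. Unlike the class of Theorem 3, its class has no exponentially small probabilities, and has bounded minimax regret from every initial symbol.

**Theorem 5**

Let $k\ge1$ and $n\ge2k+1$. There is a finite class $Q$ of first-order Markov models on at most $6n$ symbols, with all transition probabilities positive, such that:

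(i) $S_n(Q)\le6$ for every initial symbol $x_0$.

(ii) For a certain initial symbol, every mixture of Markov models of order at most $k$ has regret at least $\lfloor n/(2k+1)\rfloor-1$.

**Proof**

Put $D=\lfloor n/(2k+1)\rfloor$. There is a ground symbol $0$. For each *level* $i=1,\dots,D$ there are $k$ *corridor* symbols $(i,1),\dots,(i,k)$ and 16 *labels* $[i,1],\dots,[i,16]$. This makes $1+D(k+16)\le6n$ symbols. We interpret $(D+1,1)$ as $0$.

For $\sigma\in\{1,\dots,16\}^D$ define a chain $q_\sigma$ as follows:

- From $(i,j)$ with $j<k$ it moves to $(i,j+1)$.
- From $(i,k)$ it moves to $[i,\sigma_i]$ with probability $1/4$, to $(i+1,1)$ with probability $1/8$, and to $0$ with probability $5/8$.
- From any label of level $i$ it moves to $(i,1)$.
- From $0$ it moves to $0$.

The members of $Q$ are the chains $(1-\epsilon)q_\sigma+\epsilon U$, where $U$ chooses a uniform symbol and $\epsilon=1/(20n)$.

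(i) First consider the chains $q_\sigma$ themselves. For any length and any initial symbol, the sum of their maximum likelihoods is the expectation of $16^J$ under any one of them, where $J$ is the number of levels at which a label is emitted.

At each level reached, a label is emitted at least once with probability $1/4$. Independently of this, the chain goes on to the next level with probability $1/6$. Let $F_i$ be the expectation of $16^J$ for an unlimited run starting at level $i$. Then $F_{D+1}=1$, and

$$F_i=\Big(\frac34+\frac{16}4\Big)\Big(\frac56+\frac{F_{i+1}}6\Big)=\frac{19}{24}\,(5+F_{i+1}).$$

By induction $F_i\le19$. So the sum of the maximum likelihoods is always at most 19.

Now expand a likelihood of $Q$ according to the set of steps which use $U$. If there are $j$ such steps, they divide the sequence into $j+1$ stretches governed by $q_\sigma$. Maximizing over $\sigma$ separately on each stretch gives

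$$2^{S_n(Q)}\le\sum_j\binom nj\epsilon^j(1-\epsilon)^{n-j}\,19^{j+1}=19(1+18\epsilon)^n<64 .$$

(ii) Let $x_0=(1,1)$. Define $x_\sigma$ as follows. At each level $i$ it passes through the corridor, emits $[i,\sigma_i]$, passes through the corridor again, and moves to $(i+1,1)$. This takes $2k+1$ steps per level, and the remaining symbols are zeros. Then

$$\max_{q\in Q}P_q(x_\sigma)\ge(1-\epsilon)^n\,32^{-D}\ge\tfrac12\,32^{-D}.$$

At both visits to $(i,k)$ the last $k$ symbols are the corridor of level $i$. A model $p$ of order at most $k$ therefore uses the same distribution $p_i$ both times, whatever $\sigma$ is. Thus

$$P_p(x_\sigma)\le\prod_ip_i\big([i,\sigma_i]\big)\,p_i\big((i+1,1)\big).$$

Let $\alpha_i$ be the total probability which $p_i$ gives to the labels of level $i$. The average of the right side over $\sigma$ is at most

$$\prod_i\frac{\alpha_i(1-\alpha_i)}{16}\le64^{-D}.$$

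The same bound holds for a mixture $\bar P$. Hence $\bar P(x_\sigma)\le64^{-D}$ for some $\sigma$, and the regret is at least $D-1$. This proves (ii).

For $m=1$, large $n$ and $1\le k\le n/\log n$, Theorems 4 and 5 place the worst excess between two positive constant multiples of $n/k$.

## 4 Practical Implementation

The code of Theorem 1 follows the suggestion in [10] that the precision of the parameters should adapt to the data. The square root of each probability at the state $a$ is kept to about $\frac12\log\xi_a$ bits. The length $s(p)$, however, is not the sum of these precisions. It is determined by the weight (1), which takes account of all the constraints that the class places on the parameters.

The model found in the proof is the rounded model of a neighbor of $x$, and need not be $\rho(x)$ itself. So the minimization of $r(p,x)$ should not be replaced by a single rounding.

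The following remarks cover the usual situations:

- Suppose that there are $N$ states and $A$ symbols, and that $M$ has computable rational values. The weights can then be computed by summing over at most $(n+1)^{NA}$ count vectors, with multiplicities given by (2). The resulting list of models is finite. This procedure is not efficient for large structures.
- If $n$ is not known in advance, the codes for all sample sizes can be combined by writing $n$ first. This adds at most $2\log n+1$ bits.
- Classes on different structures can be combined in the same way. Theorem 1 then holds for all of them at once, with the code length of the class added.

## 5 Applications

**1. Curved and singular families**

Let $Q$ be any class of Markov models of order $k$ on $A$ symbols. Examples are reversible chains, chains with tied parameters, and, for $k=0$, the finite mixture distributions used in clustering. The Fisher information may be degenerate.

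Let the source be stationary and ergodic, and let $\pi$ be the least positive probability of a word of length $k$. Always $b(x)\le A^{k+1}$. By the ergodic theorem, almost surely $c(x)\ge\pi n/2$ for all large $n$. For those $n$, the code of Theorem 1 for sample size $n$ is longer than the minimax code by at most

$$230\,(A^{k+1}+1)+\log(2/\pi)$$

bits. The bound does not depend on $n$ or on $Q$, and the source need not belong to $Q$.

**2. Memoryless models on the integers**

Here there is one state and $c(x)=n+1$. Every class with finite minimax regret therefore has a two-part code which is longer than the minimax code by at most $230(J+1)$ bits, where $J$ is the number of distinct symbols observed.

A term linear in $J$ is necessary. Take the live models of Theorem 3 as a memoryless class, with sample size $D$. By the inequality of arithmetic and geometric means, any memoryless model produces every index exactly once with probability at most $D!/D^D$. The maximum likelihoods of these sequences sum to $L^DD!/D^D$. So every mixture of memoryless models has regret at least $D\log L$. The minimax regret is at most $\log Z$, and hence the excess is at least

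$$\log(D^D/D!)-1=D\log e-O(\log D).$$

**3. Priors which imitate the minimax code**

The weights (1) form a prior with nonnegative weights. By Theorem 1, its mixture satisfies

$$\sum_pw(p)P_p(x)\ge\frac{c(x)}n\,2^{-230(b(x)+1)}\,M(x)$$

for every convex $M$ and every sequence. This includes minimax codes in which the models are given unequal weights. Theorem 3 shows that a factor exponential in $b(x)$ cannot be avoided by any prior on the structure.

**4. Binary Markov chains**

The lower bound of Theorem 5 persists on a binary alphabet. Put $\nu=\lceil\log(6n)\rceil$ and $\ell=2\nu+3$. Given $k\ge1$, take the chains $q_\sigma$ with corridor length $k'=\lceil k/\ell\rceil$ and with $D=\lfloor n/(\ell(2k'+1))\rfloor$ levels. Write each symbol as a word

$$110\,y_1\,0\,y_2\,0\cdots y_\nu\,0,$$

where $y_1\cdots y_\nu$ is its binary number. Let the past end with the words for $0$ and $(1,1)$.

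The pair $11$ occurs only at the start of a word. So the last $2\ell$ bits determine the last complete word and the position in the current one. The encoded chains are therefore binary Markov models of order $2\ell$. Their minimax regret is at most $\log19$, since truncating sequences cannot increase the sum of the maximum likelihoods.

At the end of a corridor, the last $k$ bits lie inside that corridor. A binary model of order $k$ thus gives the next word the same distribution at both visits. The argument of Theorem 5(ii) now shows that every mixture of binary models of order at most $k$ has regret at least

$$D\ge\left\lfloor\frac n{2k+3\ell}\right\rfloor .$$

For $4\ell\le k\le n/\log n$ and large $n$, this matches Theorem 4 up to a constant factor. In particular, a binary class of order $O(\log n)$ can have minimax regret below five bits, while every minimal representation by models of the same order has regret of order at least $n/\log n$.
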